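# Which Graphical Models Admit Conformal Validity Guarantees (and How Entropy Finds Them)

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted conformal prediction is valid under any joint distribution, provided that the distribution is known up to factors that cancel from the weights. We ask what can be guaranteed when only a graphical model is known: a directed acyclic graph whose nodes share arbitrary, unknown mechanisms. For every such model we identify the smallest miscoverage level $\alpha^*$ at which any method can return valid prediction sets of finite length. Our main theorem shows that, when the test label has a bounded number of ancestors, $\log(1/\alpha^*)$ is asymptotically the value of an optimization over Shannon entropies. A weighted conformal method, with weights computed by linear programming, attains $\alpha^*$ up to logarithmic factors and tolerates bounded feedback from an unknown agent. In these models some exchangeability is necessary, but permutation arguments can miss the optimal level by an arbitrarily large power. Some guarantees come from non-Shannon information inequalities, and determining the optimal rate for a family of models is undecidable.

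## 1. Introduction

Machine learning systems are often calibrated on data with a known structure and an unknown distribution. Assays share reagents and cell lines, ratings share users and items, and an agent's rollouts share their first steps. A practitioner can usually draw the graph of such a process, but can rarely write down its density.

Conformal prediction (CP) gives finite-sample coverage for exchangeable data (Vovk et al., 2005). Building on Tibshirani et al. (2019), Prinster et al. (2024) showed that a weighted version is valid for every joint density $f$. They also proposed a way to derive algorithms: begin with assumptions such as a graphical model, factorize $f$, and cancel the factors that are invariant to permutations. The need to know the remaining factors is what they call the epistemic challenge.

That procedure gives a sufficient condition. When unknown factors fail to cancel, it does not tell us whether prediction is impossible or whether another argument would succeed. We answer this question for graphical models with unrestricted mechanisms. Our contributions are as follows.

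- **A characterization.** We find the exact level $\alpha^*$ below which no method, conformal or otherwise, gives finite valid sets (Theorem 4.1). Our main result expresses $\log(1/\alpha^*)$, to first order, as an entropy optimization (Theorem 4.2). At a fixed coverage level, the same quantity is the number of nats by which the test point may be shifted (Corollary 4.4).
- **A nearly optimal method.** For a bounded number of ancestors, one polynomial-time choice of weights attains $\alpha^*$ up to logarithmic factors in every model (Theorem 4.5). A simpler choice has small constants and allows any number of ancestors (Theorem 4.6).
- **The role of exchangeability.** With a bounded number of ancestors, $\alpha^*$ tends to zero exactly when the graph contains a growing exchangeable calibration set (Corollary 4.3). However, the attainable level can be about $m^{-k}$ when symmetry gives only $1/(km+1)$ (Section 5).
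- **A limit on finding guarantees.** Determining the optimal rate is at least as hard as recognizing limits of entropy functions, and is therefore undecidable (Theorem 4.7).

## 2. Background

Logarithms are natural, $H$ is Shannon entropy, and $[r]=\{1,\dots,r\}$.

### 2.1 Weighted Conformal Prediction

Weighted CP accepts a candidate label if enough weight lies on calibration scores at least as large as the candidate's score. In Prinster et al. (2024), the weight of a point $z_i$ is

$$
\frac{\sum_{\sigma:\sigma(n+1)=i}f(z_{\sigma(1)},\dots,z_{\sigma(n+1)})}{\sum_\sigma f(z_{\sigma(1)},\dots,z_{\sigma(n+1)})},
$$

where $\sigma$ ranges over permutations.

Since the whole real line always covers, existence is only a meaningful question under a size requirement. We use a weak one. A family of distributions **admits a finite guarantee at level $\alpha$** if some possibly randomized rule $\widehat{\mathcal C}$, computed from the observed data, has the following properties under every member of the family:

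1. It covers the test label with probability at least $1-\alpha$.
2. It has finite Lebesgue measure almost surely.

### 2.2 Graphical Models with Shared, Unknown Mechanisms

A *model* $G$ is a finite directed acyclic graph in which every node $v$ has an ordered list of parents $\mathrm{pa}(v)$ and a type $\tau(v)$. Nodes of the same type have equally many parents and share a mechanism. The family $\mathcal F(G)$ consists of all densities

$$
f(w)=\prod_v p_{\tau(v)}(w_v\mid w_{\mathrm{pa}(v)}),
$$

where the $p_\tau$ are arbitrary conditional densities on $\mathbb R$. The model also specifies a test node $o$, with value $Y_o$, and a set of other nodes that are observed. The remaining nodes are latent. Examples include IID regression, nested or crossed random effects with any fixed observation pattern, and trees of rollouts.

Let $\mathrm{An}(v)$ be the set of ancestors of $v$, including $v$. Put $r=|\mathrm{An}(o)|$ and identify $\mathrm{An}(o)$ with $[r]$. We call its elements *roles*.

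A **copy** is an observed node $i$ for which there is a bijection $\varphi_i:\mathrm{An}(o)\to\mathrm{An}(i)$ that maps $o$ to $i$ and preserves types and ordered parent lists. This bijection is unique. The copy is **aligned** if $\varphi_i(k)\in\mathrm{An}(o)$ implies $\varphi_i(k)=k$. Its **core** is then $K_i=\{k:\varphi_i(k)=k\}$, the set of ancestors it shares with the test node.

Every mechanism can be written as a function of the parents and an independent uniform noise $U_v$. Let $\mathbf U_i=(U_{\varphi_i(k)})_{k\in[r]}$ and $\mathbf U_o=(U_k)_{k\in[r]}$. Fix a real-valued score $\widehat{\mathcal S}(x,y)$, where $x$ collects roles that are observed for the test node and all copies. The scores then have the form

$$
V_i=g(\mathbf U_i),\qquad V_o=g(\mathbf U_o) \tag{1}
$$

for one unknown measurable function $g$. When discussing the size of a set, we take the score to be an absolute residual of a fixed predictor.

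### 2.3 Agent Feedback

For $\Gamma\ge1$, a **$\Gamma$-feedback version** of $f\in\mathcal F(G)$ generates the nodes in a topological order. Node $v$ is drawn from a density $q_v$ that may depend on all earlier nodes and satisfies

$$
\Gamma^{-1}p_{\tau(v)}(\cdot\mid w_{\mathrm{pa}(v)})\le q_v\le\Gamma\,p_{\tau(v)}(\cdot\mid w_{\mathrm{pa}(v)}).
$$

This includes multistep feedback covariate shift when the agent tilts the initial input distribution by a softmax of a bounded utility. We assume that $\Gamma$ is known. The $q_v$ need not be.

## 3. Related Work

**Conformal Prediction Beyond Exchangeability** Known shifts and policies are handled by likelihood weights (Tibshirani et al., 2019; Fannjiang et al., 2022; Nair & Janson, 2023; Prinster et al., 2024; 2026). Barber et al. (2023) bound the coverage lost with fixed weights, and Barber & Tibshirani (2025) unify many such arguments. For unknown distributions, Dobriban & Yu (2023) use group invariance. There are also methods for hierarchical data (Dunn et al., 2023; Lee et al., 2023; Mallick et al., 2026) and incomplete arrays (Shao & Zhang, 2023; Lunde et al., 2026). These works construct methods under particular structures. We know of no earlier characterization that ranges over all graphs and all methods.

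**Networked Examples** Wang et al. (2017) weight dependent examples by a fractional matching and prove concentration with an inequality of Finner (1992). Theorem 4.6 adapts their idea to a test point that shares ancestors with the data. Section 5 shows that the matching number does not determine $\alpha^*$.

**Entropy Methods** Entropy characterizes worst-case output sizes of database queries (Gogacz & Toruńczyk, 2017; Abo Khamis et al., 2017), which is the closest precedent for our main theorem. We borrow two devices from this area: splitting a set into nearly uniform parts (Alon et al., 2007), and realizing entropies by type classes (Chan & Yeung, 2002). Our use of packing and covering duality parallels Talagrand (2010). The undecidability result is a reduction from a theorem of Yashfe (2025).

## 4. Theory and Method Contributions

### 4.1 The Role of Rare Patterns

**Informal Statement of the Key Insight** A finite prediction set can be defeated by a pattern of noises that produces an enormous label, occurs at the test point, and occurs at no copy. The question is how probable such a hidden pattern can be. Copies that share ancestors tend to miss a pattern together, so the answer depends on the sizes of the pattern's projections onto subsets of roles. The sizes that these projections can have simultaneously are governed by entropy.

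**Formal Sketch of the Key Insight** The first half of this reasoning is exact (Appendix A).

**Theorem 4.1.** *The family $\mathcal F(G)$ admits a finite guarantee at level $\alpha$ if and only if $\alpha\ge\alpha^*(G)$, where*

$$
\alpha^*(G)=\sup_{g}\ \mathbb P\{g(\mathbf U_o)>g(\mathbf U_i)\text{ for every copy }i\}
$$

*and the supremum is over measurable $g:[0,1]^r\to\mathbb R$.*

For the second half, take finitely valued random variables $\xi_1,\dots,\xi_r$ and numbers $c_k\ge H(\xi_k)$. They define a *profile*

$$
D(S)=\sum_{k\in S}c_k-H(\xi_S),\qquad S\subseteq[r]. \tag{2}
$$

Think of $e^{-D(S)}$ as the probability of a pattern's projection onto $S$. Let $\mathcal D_r$ be the closure of the set of profiles. Its members are nondecreasing and vanish at $\emptyset$, and it is closed under adding $t|S|$ for $t\ge0$. It is a cone, because limits of entropy functions form a convex cone (Zhang & Yeung, 1997).

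The graph enters through a linear program. For $K\subsetneq S\subseteq[r]$, a **block of shape $(K,S)$** is a maximal set of aligned copies that have core $K$ and whose maps $\varphi_i$ agree on $S$. For any set function $a$, define

$$
\nu(a)=\max\Big\{\sum_i x_i:\ x\ge0,\ \ \sum_{i\in B}x_i\le e^{a(K)-a(S)}\ \text{ for all blocks }B\text{ of each shape }(K,S)\Big\}, \tag{3}
$$

where $i$ ranges over aligned copies. Roughly, $\nu(D)$ counts the separate chances that the data have to reveal a pattern with profile $D$, given that it occurs at the test point. Finally, let

$$
\Phi(G)=\min\{D([r]):\ D\in\mathcal D_r,\ \nu(D)\le1\}. \tag{4}
$$

The minimum exists by continuity and compactness, since $t|S|$ is feasible for large $t$. For $n\ge1$ IID calibration points, $\nu(D)=ne^{-D([r])}$ and $\Phi=\log n$. We therefore call $e^{\Phi}$ the *entropic sample size*.

### 4.2 The Entropic Sample Size Determines Validity

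**Main Formal Result**

**Theorem 4.2.** *For every $r$ and $\varepsilon>0$ there are constants $C_r$ and $C_{r,\varepsilon}$ such that every model whose test node has $r$ ancestors satisfies*

$$
\Phi-C_r\log(\Phi+2)\ \le\ \log\frac1{\alpha^*}\ \le\ (1+\varepsilon)\Phi+C_{r,\varepsilon}.
$$

*Thus $\alpha^*=e^{-(1+o(1))\Phi}$ as $\Phi\to\infty$, uniformly over graphs of any size.*

**Proof Sketch** The full proof is in Appendix B. It has two parts.

1. *A failure of coverage yields a profile.* We take the test noises at which a certain weighted CP set tends to miss, and extract a nearly uniform part. If the profile of this part had large $\nu$, a second-moment argument would show that the set covers there. Hence the profile is nearly feasible in (4).
2. *A profile yields a failure of coverage.* Type classes turn a feasible profile into a pattern. The dual of (3) shows that a thinned version of the pattern is missed by every copy with probability at least $1/2$.

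**When Exchangeability Is Necessary** A *sunflower* is a set of aligned copies with a common core whose ancestral sets are disjoint outside that core. Its scores and the test score are IID given the core, so standard CP applies to it. Let $s(G)$ be the size of the largest sunflower.

**Corollary 4.3.** *Every model satisfies*

$$
\tfrac12\big(2^{r+1}r^3(s+1)\big)^{-r}\le\alpha^*\le\frac1{s+1}.
$$

*In particular, along any sequence of models with bounded $r$, we have $\alpha^*\to0$ if and only if $s\to\infty$.*

**How Much Control Is Compatible with Coverage** The quantity $\Phi$ also matters at ordinary levels such as $\alpha=0.1$. An *$R$-shift* of $f\in\mathcal F(G)$ is a density $f(w)\,\omega(w_{\mathrm{An}(o)})$ with $0\le\omega\le R$. It changes the joint law of the test point and its ancestors, and leaves all other mechanisms alone.

**Corollary 4.4.** *Fix $r$, $\varepsilon>0$ and $0<\alpha<1/2$. There is a constant $C$ such that the family of all $R$-shifts admits a finite guarantee at level $\alpha$ if $\log R\le(1-\varepsilon)\Phi-C$, and admits none if $\log R\ge(1+\varepsilon)\Phi+C$.*

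Both corollaries are proved in Appendix B.4.

### 4.3 How to Find the Guarantees

**A General Procedure** Given $\alpha\in(0,1)$ and $\Gamma\ge1$, set

$$
\lambda=\Big\lceil\log\frac{2\Gamma^r}{\alpha}\Big\rceil,\quad M=(\lambda+r+2)^{2^r},\quad \Lambda=3000M^2(6r\Gamma\lambda)^r,\quad \beta=\frac{e^{-\lambda}}{\Lambda}.
$$

Let $\mathcal A$ be the set of integer-valued set functions with $a(\emptyset)=0$ and $-r-1\le a(S)\le\lambda$. It has at most $M$ elements.

1. *List the copies.* Find the aligned copies, their cores and their blocks.
2. *Solve the packing programs.* For each $a\in\mathcal A$ and each core $K$ that occurs, let $x^{a,K}$ solve (3) restricted to the copies with core $K$. Write $|x|=\sum_ix_i$.
3. *Average and calibrate.* Let $w$ be the average of the probability vectors $x^{a,K}/|x^{a,K}|$, and return

$$
\widehat{\mathcal C}(x)=\Big\{y:\ \sum_i w_i\,\mathbf 1\{V_i\ge\widehat{\mathcal S}(x,y)\}\ge\beta\Big\}. \tag{5}
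$$

This set has the form $\{y:\widehat{\mathcal S}(x,y)\le\hat q\}$ with $\hat q\le\max_iV_i$, so it is always finite.

**Theorem 4.5.** *Suppose that $\min\{\alpha^*,e^{-\Phi}\}\le\beta/\Lambda^r$. Then (5) has coverage at least $1-\alpha$ under every $\Gamma$-feedback version of every $f\in\mathcal F(G)$. Moreover, for every $t$,*

$$
\mathbb P\{\hat q>t\}\le\Gamma^{2r}\,\mathbb P\{V_o>t\}/\beta.
$$

For fixed $r$ and $\Gamma$, both $\beta$ and $\beta/\Lambda^r$ equal $\alpha$ up to a polylogarithmic factor in $1/\alpha$. So if any method gives a finite guarantee, weighted CP gives one at nearly the same level. The second statement bounds its threshold by an oracle quantile at a comparable tail probability.

The procedure takes time polynomial in the size of $G$ and $\log(1/\alpha)$, and computing the weights requires no description of $\mathcal D_r$. To verify the hypothesis, one may bound $\Phi$ from below using any valid information inequalities.

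**A Simpler Method with Small Constants** The constants above are too large for practical use. The following method is not always optimal, but it needs one linear program and its constant does not depend on $r$ (Appendix C).

**Theorem 4.6.** *Let $x_i\ge0$ be weights on the aligned copies with $\sum_{i:\,v\in\mathrm{An}(i)}x_i\le1$ for every $v\notin\mathrm{An}(o)$. Then $\alpha^*\le1/(1+|x|)$, and the set*

$$
\Big\{y:\ 1+\sum_ix_i\mathbf 1\{V_i\ge\widehat{\mathcal S}(X_o,y)\}>\frac{\alpha}{e}(1+|x|)\Big\}
$$

*has coverage at least $1-\alpha$ under every $f\in\mathcal F(G)$. Here $X_o$ denotes the test features. The set is finite when $1+|x|\ge e/\alpha$.*

### 4.4 The Optimal Rate Cannot Always Be Found

A set function $h$ on $[k]$ is a *polymatroid* if it satisfies Shannon's inequalities, that is, if it is nondecreasing and submodular with $h(\emptyset)=0$. It is *almost entropic* if it is a limit of functions $S\mapsto H(\xi_S)$.

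Given an integer-valued polymatroid $h$, put $c=h([k])$ and $d(S)=c|S|-h(S)$. The function $d$ is nondecreasing. We define a crossed model $G_m(h)$ with $k$ types of root nodes, called factors. All labels have one type, each has one parent from each factor, and all except the test label are observed.

For every $K\subsetneq S\subseteq[k]$, the model has $m^{d(S)-d(K)}$ clusters of $m^{kc}$ labels. A label in such a cluster uses the test point's parents on $K$, parents specific to its cluster on $S\setminus K$, and parents of its own elsewhere.

**Theorem 4.7.** *The limit*

$$
\gamma(h)=\lim_{m\to\infty}\frac{\log\big(1/\alpha^*(G_m(h))\big)}{\log m}
$$

*exists. It satisfies $\gamma(h)\ge d([k])$, with equality if and only if $h$ is almost entropic. Consequently, no algorithm can take a crossed model whose cluster counts and sizes are given powers of $m$, together with an integer $\gamma_0$, and decide whether its exponent exceeds $\gamma_0$.*

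The proof is in Appendix D. The undecidability concerns the rate for a family of graphs, and $k$ is part of the input.

## 5. Worked Examples

**Cold-Start Prediction** Take $k$ crossed factors. For each factor $j$ there are $m$ clusters of $m^{k-1}$ labels. The labels in a cluster share their $j$th parent, and all other parents are distinct. The test label has entirely new parents. For $k=2$, the data come from $m$ frequent users and $m$ popular items, and we predict for a new user and a new item.

Consider a set of labels that contains the test label and is invariant under a transitive permutation group for every $f$. The test label is independent of the others, so every member must be. The set therefore contains at most one label per cluster, and its permutation argument stops at level $1/(km+1)$. Theorem 4.6 gives the same bound on $\alpha^*$.

On the other hand, here $r=k+1$ and

$$
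\nu(D)=\sum_{j=1}^k m\min\{e^{-D(\{j\})},\,m^{k-1}e^{-D([r])}\}.
$$

If $\nu(D)\le1$, then either $D([r])\ge k\log m$, or $D(\{j\})\ge\log m$ for all $j$. In the second case, subadditivity of entropy gives $D([r])\ge\sum_jD(\{j\})\ge k\log m$ as well. Taking $g$ to be the label's own noise gives $\alpha^*\ge1/(km^k+1)$. Hence

$$
\alpha^*=m^{-k+o(1)}.
$$

This also shows that the exponent $r$ in Corollary 4.3 cannot be lowered below $r-1$.

The gain appears at moderate sizes. For $k=2$, Appendix C proves $\alpha^*\le3/m^2$. With $m=20$, a finite 99% interval exists, whereas symmetry certifies at most 97.6%.

**Branching Rollouts** Let the test label end an episode of $r$ steps, with arbitrary unknown dynamics and an unknown agent. For each $t=0,\dots,r-1$, observe one further episode that shares exactly the first $t$ steps. Here $s=1$, and for a Gaussian random walk no three final labels are exchangeable. Yet Theorem 4.6 applies with all $x_i=1$, so $\alpha^*\le1/(r+1)$, as for $r$ IID points. The restriction to bounded $r$ in Corollary 4.3 is therefore needed.

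**A Guarantee from a Non-Shannon Inequality** On four factors, let $h$ equal 2 on singletons, 3 on pairs other than $\{1,2\}$, and 4 on all other nonempty sets. Then $d([4])=12$. Relaxing (4) to Shannon's inequalities certifies only the level $m^{-12+o(1)}$ for $G_m(h)$. The inequality of Zhang & Yeung (1998) yields a finite guarantee at level $m^{-12-1/6+o(1)}$ (Appendix D).

## 6. Discussion

For graphical models with unrestricted mechanisms and boundedly many ancestors, one number determines to first order both the smallest attainable miscoverage and the largest tolerable shift. The second interpretation gives a quantitative form of the control-consistency dilemma raised by Prinster et al. (2024): the data support about $\Phi$ nats of control. Weighted CP remains nearly optimal throughout, with weights that come from packing programs.

Our results concern marginal coverage and a fixed score. The lower bounds use arbitrary real-valued mechanisms, so finite state spaces, smoothness or known mechanisms may permit more. The constants in Theorem 4.5 grow doubly exponentially in $r$, and $C_{r,\varepsilon}$ comes from a compactness argument. Practical constants for the optimal method, and an entropy formula that is uniform in $r$, remain open.

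## Appendix A. Proof of Theorem 4.1

By (1), the set $\{y:|y|\le\max_i|Y_i|\}$ has miscoverage at most $\alpha^*$. (We take it to be empty if there are no copies.) The converse is the case $R=1$ of the following lemma.

**Lemma A.1.** *Let $g$ be measurable, let $\omega\le R$ be a probability density on $[0,1]^r$, and put*

$$
\rho=\mathbb E\big[\omega(\mathbf U_o)\mathbf 1\{g(\mathbf U_o)>g(\mathbf U_i)\text{ for every copy }i\}\big].
$$

*If a rule has finite measure almost surely under all $R$-shifts, then its worst-case miscoverage over $R$-shifts is at least $\rho$.*

*Proof.* Fix $\varepsilon>0$.

*Step 1: Discretize.* Replace $g$ by $\arctan g$. Let the *symbol* $\sigma_v$ consist of the first $\ell$ binary digits of $U_v$. Replace $g$ and $\omega$ by their conditional expectations given the symbols.

As $\ell\to\infty$, these converge almost everywhere, and the symbols of different nodes are eventually distinct. By Fatou's lemma we can fix $\ell$ so that, under the tilt $\omega$, the following event has probability at least $\rho-\varepsilon$: all symbols are distinct, and $g(\mathbf U_o)>g(\mathbf U_i)$ for every copy. Relabel the values of $g$ as $1,\dots,J$, preserving their order.

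*Step 2: Let each node record its ancestry.* Define transcripts recursively by

$$
T_v=\big(\tau(v),\sigma_v,(T_p)_{p\in\mathrm{pa}(v)}\big).
$$

Finitely many transcripts are possible. If $T$ is the transcript of $o$ for some tuple of distinct symbols, then $T$ determines that tuple, and we define the *level* of $T$ as the corresponding value of $g$. All other transcripts have level 0.

When all symbols are distinct, two backward paths from a node end at the same ancestor exactly when they end in the same symbol. The transcript then determines the ancestral graph up to isomorphism. Hence each copy $i$ has level $g(\mathbf U_i)$, and every other observed node has level 0.

Let $E_j$ be the event that $o$ has level $j$ and every observed node has a smaller level. These events are disjoint, and under the tilt $\sum_{j=1}^J\mathbb P(E_j)\ge\rho-\varepsilon$.

*Step 3: Build the mechanisms.* Assign disjoint bounded intervals to the transcripts. The mechanism of type $\tau$ reads its parents' transcripts from the intervals containing their values and draws a uniform symbol. It then outputs a uniform point from the interval of the resulting transcript. On inputs that cannot occur, it uses any fixed density.

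This defines $f\in\mathcal F(G)$. Each symbol is a function of its node's value, so $\omega$ defines an $R$-shift. The law of the transcripts does not depend on the intervals. Given the transcripts, the values are independent and uniform.

*Step 4: Choose the scales.* Choose the intervals in increasing order of level. Once those of level below $j$ are fixed, the law of the rule's output on $E_j$ is determined, and its measure $|\widehat{\mathcal C}|$ is finite almost surely. If the intervals of level $j$ have length $L_j$, then

$$
\mathbb P\{Y_o\in\widehat{\mathcal C},\,E_j\}\le\mathbb E\big[\min\{1,|\widehat{\mathcal C}|/L_j\}\mathbf 1_{E_j}\big].
$$

This is at most $\varepsilon/J$ for large $L_j$. The miscoverage is therefore at least $\rho-2\varepsilon$. ∎

## Appendix B. Main Result Proof and Details

Noises may take values in any standard probability space, since such a noise is a measurable function of a uniform one. We write $\mu$ for the product law on any set of roles. We write $\mu(A\mid u_K)$ for the measure of the section of $A$ obtained by fixing the coordinates in $K$.

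### B.1 Hiding a Pattern

**Lemma B.1.** *Let $A$ be a measurable set of noise tuples, and let $a$ be a set function. Suppose that measurable sets $A_S$ contain the projections of $A$ onto $S$ and satisfy*

$$
\mu(A_S\mid u_K)\le\eta\,e^{a(K)-a(S)}\qquad(K\subsetneq S,\ u\in A).
$$

*Put $q=1/\max\{1,2\eta\nu(a)\}$. On an enlarged noise space there is a set $A'$ with $\mu(A')=(q/r)^r\mu(A)$ and*

$$
\mathbb P\{\mathbf U_i\in A'\text{ for some copy }i\mid\mathbf U_o=u\}\le\tfrac12\qquad(u\in A').
$$

*In particular, $\alpha^*\ge\frac12(q/r)^r\mu(A)$.*

*Proof.* Give every node an independent tag, which equals each $k\in[r]$ with probability $q/r$ and is blank otherwise. Let $A'$ require membership in $A$ and tag $k$ in role $k$ for all $k$. Condition on $\mathbf U_o=u\in A'$. A copy that is not aligned has a wrong tag, so it is not in $A'$.

By linear programming duality, there are $y_B\ge0$ such that $\sum_{B\ni i}y_B\ge1$ for all aligned $i$, and

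$$
\sum_By_B\,e^{a(K_B)-a(S_B)}=\nu(a).
$$

Here $(K_B,S_B)$ is the shape of $B$, and blocks of different shapes are counted separately.

Call $B$ *active* if its common noises on $S_B$ lie in $A_{S_B}$ and have the correct tags. The roles in $S_B\setminus K_B$ are filled by distinct nodes outside $\mathrm{An}(o)$, and there is at least one such role. So $B$ is active with probability at most $q\eta e^{a(K_B)-a(S_B)}$.

If $\mathbf U_i\in A'$, then every block containing $i$ is active, and hence $\sum_By_B\mathbf 1\{B\text{ active}\}\ge1$. By Markov's inequality, this has probability at most $q\eta\nu(a)\le1/2$. For the last claim, take $g=\mathbf 1_{A'}$. ∎

### B.2 Proof of Theorem 4.5

Suppose that (5) has miscoverage above $\alpha$ under a $\Gamma$-feedback law $\mathbb P$. We show that both $\alpha^*$ and $e^{-\Phi}$ exceed $\beta/\Lambda^r$. Put $\theta=1/(r\Gamma\lambda)$, so that $\Lambda=3000\cdot6^rM^2\theta^{-r}$.

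*Step 1: Remove the feedback.* Let $\mathbb P'$ be obtained by replacing $q_v$ with $p_{\tau(v)}$ for $v\in\mathrm{An}(o)$. Comparing densities gives

$$
\Gamma^{-r}\mathbb P'\le\mathbb P\le\Gamma^r\mathbb P'. \tag{6}
$$

For $v\notin\mathrm{An}(o)$, the density $q_v$ is a mixture that gives weight $1/\Gamma$ to $p_{\tau(v)}$. We can therefore generate $\mathbb P'$ as follows.

Each such node receives an independent class $\kappa_v$, which equals each of $1,\dots,\lambda$ with probability $1/(\Gamma\lambda)$ and is 0 otherwise. It also receives an independent uniform tag in $[r]$. Nodes of positive class, and nodes in $\mathrm{An}(o)$, use their original mechanism with noise $U_v$. Nodes of class 0 use the other mixture component.

Then $V_o=g(\mathbf U_o)$. Also $V_i=g(\mathbf U_i)$ whenever all ancestors of $i$ outside $\mathrm{An}(o)$ have positive class.

*Step 2: Extract a nearly uniform pattern.* Let

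$$
E=\{u:\ \mathbb P'(\text{miscoverage}\mid\mathbf U_o=u)>e^{-\lambda}\}.
$$

We must have $\mu(E)>e^{-\lambda}$, since otherwise (6) bounds the miscoverage by $2\Gamma^re^{-\lambda}\le\alpha$.

The marginal densities of $\mu(\cdot\mid E)$ are $\psi_S(u_S)=\mu(E\mid u_S)/\mu(E)\le e^\lambda$. Under $\mu(\cdot\mid E)$, each event $\{\psi_S<e^{-r-1}\}$ has probability at most $e^{-r-1}$, so their union has probability below $1/2$. By the pigeonhole principle, there is $a\in\mathcal A$ such that

$$
A=\{u\in E:\ \lfloor\log\psi_S(u_S)\rfloor=a(S)\text{ for all }S\}
$$

satisfies $\mu(A)\ge\mu(E)/(2M)>e^{-\lambda}/(2M)$.

Let $Q=\mu(\cdot\mid A)$, with marginal densities $\chi_S(u_S)=\mu(A\mid u_S)/\mu(A)$. We have $\chi_S\le2M\psi_S$, and $\chi_S>0$ implies $\psi_S<e^{a(S)+1}$. Hence

$$
\chi_S\le2eM\,e^{a(S)}\quad\text{everywhere}. \tag{7}
$$

*Step 3: Show that the packing value is small.* We claim that for every core $K$, the solution $x=x^{a,K}$ satisfies

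$$
|x|<72e^2\,2^rM\theta^{-r}. \tag{8}
$$

Suppose that (8) fails for some $K$. For $Q$-almost every $u$, define

$$
\pi(u)=Q\{u':g(u')\ge g(u)\mid u'_K=u_K\}.
$$

This is a conditional p-value, so $Q\{\pi<1/3\}\le1/3$. Also $Q\{\chi_K<\psi_K/3\}\le1/3$, because $\psi_K$ integrates to one. We can thus fix $u\in A$ with

$$
\pi:=\pi(u)\ge\tfrac13,\qquad \chi_K(u_K)\ge\tfrac13e^{a(K)}.
$$

Condition on $\mathbf U_o=u$ for the rest of this step. On tuples with $u'_K=u_K$, define

$$
b(u')=\mathbf 1\{g(u')\ge g(u)\}\,\chi_{[r]}(u')/\chi_K(u_K).
$$

Its mean is $\pi$. For $S\supseteq K$, let $b_S$ be its conditional expectation given the coordinates in $S$. By (7),

$$
0\le b_S\le6eM\,e^{a(S)-a(K)}. \tag{9}
$$

For a class $t\in[\lambda]$, let $J_i^t$ indicate that, for every $k\notin K$, the node $\varphi_i(k)$ has class $t$ and tag $k$. Put

$$
Z_t=\theta^{-(r-|K|)}\sum_ix_iJ_i^t\,b(\mathbf U_i),\qquad\text{so that}\qquad\mathbb EZ_t=\pi|x|.
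$$

To bound the variance, consider two copies $i,j$ with core $K$, possibly equal. If they use one node in different roles, then $J_i^tJ_j^t=0$ and their covariance is nonpositive. Otherwise they share exactly the nodes in some set of roles $S\supseteq K$. If $S=K$, their terms are independent. If $S\supsetneq K$, the expected product of their terms is

$$
x_ix_j\,\theta^{-|S\setminus K|}\,\mathbb Eb_S^2\le x_ix_j\,\theta^{-r}\,\pi\,6eM\,e^{a(S)-a(K)}.
$$

For fixed $i$ and $S$, all these $j$ lie in one block of shape $(K,S)$, whose weight is at most $e^{a(K)-a(S)}$. Summing gives

$$
\operatorname{Var}Z_t\le6eM\,2^r\theta^{-r}\pi|x|.
$$

By Chebyshev's inequality and the failure of (8),

$$
\mathbb P'\{Z_t<|x|/6\}\le\frac{4\operatorname{Var}Z_t}{(\pi|x|)^2}\le\frac{72eM\,2^r\theta^{-r}}{|x|}\le\frac1e.
$$

We now combine the $\lambda$ classes. Given all classes $\kappa$, the $Z_t$ are independent, since they use disjoint sets of nodes. The probability $\mathbb P'\{Z_t<|x|/6\mid\kappa\}$ is a nonincreasing function of $(\mathbf 1\{\kappa_v=t\})_v$.

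The indicators of independent categorical variables are negatively associated. So for nonnegative, nonincreasing functions of disjoint groups of these indicators, the expected product is at most the product of expectations (Joag-Dev & Proschan, 1983). It follows that, with probability at least $1-e^{-\lambda}$, some $Z_t\ge|x|/6$.

Every copy that contributes to $Z_t$ has $V_i\ge V_o$. By (9), $b\le6eMe^{\lambda+r+1}$. By construction, $w\ge x/(2^rM|x|)$. Hence on this event

$$
\sum_iw_i\mathbf 1\{V_i\ge V_o\}\ge\frac{\theta^re^{-\lambda}}{36e^2(2e)^rM^2}\ge\beta,
$$

and the set (5) covers. This contradicts $u\in E$, and proves (8).

The program (3) separates over cores. Summing (8) and using $144e^3<3000$, we obtain

$$
2eM\,\nu(a)\le\Lambda. \tag{10}
$$

*Step 4: Bound $\alpha^*$.* The set $A_S=\{\psi_S\ge e^{a(S)}\}$ contains the projection of $A$ onto $S$. For $u\in A$, Markov's inequality gives

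$$
\mu(A_S\mid u_K)\le\psi_K(u_K)e^{-a(S)}\le e\cdot e^{a(K)-a(S)}.
$$

Apply Lemma B.1 with $\eta=e$. By (10), $q\ge M/\Lambda\ge r/\Lambda$. Therefore

$$
\alpha^*\ge\frac{e^{-\lambda}}{4M\Lambda^r}>\frac\beta{\Lambda^r}.
$$

*Step 5: Bound $\Phi$.* Let $D(S)=\mathrm{KL}(Q_S\,\|\,\mu)$. Discretizing each coordinate to $\ell$ binary digits gives a profile (2) with $c_k=\ell\log2$. These profiles converge to $D$ by martingale convergence, as the densities are bounded. So $D\in\mathcal D_r$.

The marginal $Q_S$ is supported on $A_S$, which has measure at most $e^{-a(S)}$. Together with (7), this gives

$$
a(S)\le D(S)\le a(S)+\log(2eM).
$$

Thus each capacity in (3) for $D$ is at most $2eM$ times the capacity for $a$, and $\nu(D)\le\Lambda$ by (10). Adding $|S|\log\Lambda$ to $D$ divides every capacity by at least $\Lambda$, so the result is feasible in (4). Since $D([r])=\log(1/\mu(A))$,

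$$
\Phi\le\lambda+\log(2M)+r\log\Lambda<\log(\Lambda^r/\beta).
$$

This completes the proof of coverage.

*Step 6: Bound the threshold.* The comparison (6) applies equally to the ancestors of any copy. Hence $\mathbb P\{V_i>t\}\le\Gamma^{2r}\mathbb P\{V_o>t\}$. The event $\hat q>t$ implies $\sum_iw_i\mathbf 1\{V_i>t\}\ge\beta$, and Markov's inequality finishes the proof. ∎

### B.3 Proof of Theorem 4.2

*Left inequality.* Apply Theorem 4.5 with $\Gamma=1$ and $\alpha=2e^{-\lambda}$, for an integer $\lambda\ge1$. Together with Theorem 4.1, it shows that $\alpha^*\le2e^{-\lambda}$ whenever $\lambda+(r+1)\log\Lambda\le\Phi$.

There is $C'_r$ with $(r+1)\log\Lambda\le C'_r\log(\lambda+2)$. So we may take $\lambda=\lfloor\Phi-C'_r\log(\Phi+2)\rfloor$ when this is positive. Otherwise the inequality is trivial, after enlarging $C_r$.

*Right inequality.* Fix $\delta>0$. Constants $C$ below depend only on $r$ and $\delta$.

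The normalized profiles $D/D([r])$, for nonzero $D\in\mathcal D_r$, lie in a bounded cube. Profiles (2) with rational probabilities are dense in $\mathcal D_r$. We can therefore fix finitely many nonzero such profiles whose normalizations form a $\delta$-net in the maximum norm.

Let $D$ attain (4). Choose a member $D'$ of this finite list whose normalization is within $\delta$ of that of $D$. (If $\Phi=0$, choose any member.) Let $\xi_k,c_k$ represent $D'$. Let $N$ be the least positive multiple of the common denominator of its probabilities such that $ND'([r])\ge\Phi$. Then

$$
N\le C(\Phi+1),\qquad|ND'(S)-D(S)|\le\delta\Phi+C\quad\text{for all }S.
$$

Let the noise at each node consist of a uniform variable and $r$ independent strings of length $N$. The $k$th string has IID entries distributed as $\xi_k$. Let $A_S$ be the set of tuples $(u_k)_{k\in S}$ such that:

- the uniform variable in $u_k$ is at most $e^{-N(c_k-H(\xi_k))}$ for each $k\in S$;
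- the strings obtained by taking the $k$th string of $u_k$, for $k\in S$, have joint empirical distribution equal to the law of $\xi_S$.

Put $A=A_{[r]}$. Its projection onto $S$ lies in $A_S$. If $t_S$ is the number of admissible tuples of strings, then $\mu(A_S)=t_S\exp(-N\sum_{k\in S}c_k)$. The type-class bounds (Cover & Thomas, 2006, Chapter 11) state that

$$
(N+1)^{-C}e^{NH(\xi_S)}\le t_S\le e^{NH(\xi_S)}.
$$

Hence $|\log\mu(A_S)+D(S)|\le\Delta$ for all $S$, where $\Delta=2\delta\Phi+C$.

Permuting the $N$ positions shows that $\mu(A_S\mid u_K)$ is constant on $A_K$, and it vanishes elsewhere. So for $u\in A$,

$$
\mu(A_S\mid u_K)=\frac{\mu(A_S)}{\mu(A_K)}\le e^{2\Delta}e^{D(K)-D(S)}.
$$

Lemma B.1, with $a=D$ and $\eta=e^{2\Delta}$, gives a set $A'$ with $\alpha^*\ge\mu(A')/2$ and

$$
\mu(A')\ge(2r)^{-r}e^{-\Phi-(2r+1)\Delta}. \tag{11}
$$

Taking $\delta=\varepsilon/(4r+2)$ completes the proof. ∎

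### B.4 Proofs of the Corollaries

*Corollary 4.3.* The upper bound follows from exchangeability on a sunflower.

For the lower bound, choose a maximal sunflower for each core $K$. It has at most $rs$ nodes outside the core, and every aligned copy with core $K$ uses one of them in some role $k$. Thus at most $2^rr^2s$ blocks, of shapes $(K,K\cup\{k\})$, cover all aligned copies. This gives $\nu(0)\le2^rr^2s$. Now apply Lemma B.1 with $A$ the whole space, $a=0$ and $\eta=1$. ∎

*Corollary 4.4.* Under an $R$-shift, the set $\{|y|\le\max_i|Y_i|\}$ has miscoverage at most $R\alpha^*$. The first claim therefore follows from Theorem 4.2.

For the second, take $A'$ from (11). Apply Lemma A.1 with $g=\mathbf 1_{A'}$ and $\omega=\mathbf 1_{A'}/\mu(A')$. Once $R\ge1/\mu(A')$, every finite rule has worst-case miscoverage at least $1/2>\alpha$. ∎

## Appendix C. Guarantees with Small Constants

### C.1 Proof of Theorem 4.6

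We use the inequality of Finner (1992). Let $F_i\ge0$ be functions of subsets of a family of independent variables, and let $x_i\ge0$. Suppose that, for each variable, the $x_i$ of the functions using it sum to at most one. Then $\mathbb E\prod_iF_i^{x_i}\le\prod_i(\mathbb EF_i)^{x_i}$.

Assume $|x|>0$, as the other case is trivial. Put

$$
N=\sum_ix_i\mathbf 1\{V_i\ge V_o\},\qquad p_i=\mathbb P\{V_i\ge V_o\mid\mathbf U_o\}.
$$

Given the noises on $K_i$, the score $V_i$ has the law of $V_o$ and is independent of $\mathbf U_o$. Hence $\mathbb P\{p_i\le t\}\le t$.

For $z\in(0,1)$, apply Finner's inequality conditionally on $\mathbf U_o$, and then the weighted AM–GM inequality:

$$
\begin{aligned}
\mathbb Ez^N&\le\mathbb E\prod_i\big(1-(1-z)p_i\big)^{x_i}
\le\sum_i\frac{x_i}{|x|}\,\mathbb E\big(1-(1-z)p_i\big)^{|x|}\\
&\le\int_0^1\big(1-(1-z)t\big)^{|x|}\,dt
\le\frac1{(1-z)(1+|x|)}.
\end{aligned}
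$$

This holds for every $g$, so letting $z\to0$ gives $\alpha^*\le1/(1+|x|)$. For real $j>0$, Markov's inequality with $z=j/(j+1)$ gives

$$
\mathbb P\{N\le j\}\le\frac{e(j+1)}{1+|x|},
$$

and the same bound holds for $j=0$. Miscoverage is the event $N\le\alpha(1+|x|)/e-1$, so its probability is at most $\alpha$. If $1+|x|\ge e/\alpha$, the set excludes all scores above $\max_iV_i$. ∎

### C.2 The Two-Factor Cold-Start Bound

Let $A$ be an upper level set of $g$ with measure $t$. For $j=1,2$, put $p_j=\mu(A\mid u_j)$ and $z_j=m\,\mathbb E\min\{1,mp_j\}$. Let $z=z_1+z_2$.

Split $A$ according to whether both $p_j\ge1/m$. This gives $m^2t\le z_1z_2+z_1+z_2\le z^2/4+z$.

With $c=1-1/e$, we have $(1-p)^m\le1-c\min\{1,mp\}$. The $2m$ clusters are independent, so all of them miss $A$ with probability at most $e^{-cz}$.

Now take $A=\{g\ge g(\mathbf U_o)\}$. This set is independent of the data, and its measure is stochastically at least uniform on $[0,1]$. Substituting $m^2t=z^2/4+z$ yields

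$$
\alpha^*\le\frac1{m^2}\int_0^\infty e^{-cz}\Big(\frac z2+1\Big)dz=\frac1{m^2}\Big(\frac1{2c^2}+\frac1c\Big)<\frac3{m^2}.\qquad∎
$$

## Appendix D. Proof of Theorem 4.7

We use two results from the literature. For a set function $h$ on $[k]$, define its *tight part*

$$
h^{\mathrm{ti}}(S)=h(S)-\sum_{j\in S}\big(h([k])-h([k]\setminus\{j\})\big).
$$

- If $h$ is almost entropic, then so is $h^{\mathrm{ti}}$ (Matúš & Csirmaz, 2016, Theorem 1).
- No algorithm decides, given $k$ and an integer-valued set function on $[k]$, whether that function is almost entropic (Yashfe, 2025, Theorem 1).

*Step 1: Compute the exponent.* Here $r=k+1$, and role $r$ is the label. Define

$$
\gamma=\min\{D([k]):\ D\in\mathcal D_k,\ D(S)-D(K)\ge d(S)-d(K)\text{ for all }K\subsetneq S\subseteq[k]\}. \tag{12}
$$

The profile $c|S|$ is feasible, so $\gamma\le kc$.

Consider a label in a cluster indexed by $(K,S)$. Its block of shape $(K,T)$ is its whole cluster if $T\subseteq S$, and is a singleton otherwise. Since profiles are nondecreasing,

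$$
\nu(D)=\sum_{K\subsetneq S\subseteq[k]}m^{d(S)-d(K)}\min\big\{e^{D(K)-D(S)},\ m^{kc}e^{D(K)-D([r])}\big\}.
$$

Suppose $\nu(D)\le1$, so that every term is at most one. If some minimum is attained by its second entry, then $D([r])\ge kc\log m\ge\gamma\log m$. Otherwise the restriction of $D/\log m$ to subsets of $[k]$ is feasible in (12), and again $D([r])\ge\gamma\log m$.

Conversely, let $D^\circ$ attain (12), and put

$$
D(T)=D^\circ(T\cap[k])\log m+|T|\,k\log3.
$$

Then $D\in\mathcal D_r$. Each of the fewer than $3^k$ terms is at most $3^{-k}$, so $\nu(D)\le1$. Thus $\Phi=\gamma\log m+O(1)$, and Theorem 4.2 gives $\gamma(h)=\gamma$.

*Step 2: Characterize equality.* The constraint for $(\emptyset,[k])$ gives $\gamma\ge d([k])$. If a feasible $D$ has $D([k])=d([k])$, then the constraints for $(\emptyset,S)$ and $(S,[k])$ force $D(S)=d(S)$ for all $S$. So equality holds exactly when $d\in\mathcal D_k$.

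Suppose that $h$ is a limit of entropy functions $h_n$. The profiles (2) built from $h_n$, with $c_j=\max\{c,h_n(\{j\})\}$, converge to $d$. Hence $d\in\mathcal D_k$.

Conversely, suppose that $d$ is a limit of profiles built from entropy functions $h_n$. Taking the tight part is a linear map that annihilates additive set functions. Therefore

$$
h^{\mathrm{ti}}=-d^{\mathrm{ti}}=\lim_n h_n^{\mathrm{ti}},
$$

which is almost entropic. The difference $h-h^{\mathrm{ti}}$ is additive and nonnegative, so it is the entropy function of independent variables. Hence $h$ is almost entropic.

*Step 3: Undecidability.* Given an integer-valued set function, first check the polymatroid axioms. If they fail, the function is not almost entropic. If they hold, it is almost entropic exactly when the exponent of $G_m(h)$ does not exceed $d([k])$. An algorithm for the exponent would thus contradict Yashfe's theorem. ∎

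**Details for the Four-Factor Example** Shannon's inequalities require only that profiles be nondecreasing and supermodular. The function $d$ has both properties, so the corresponding relaxation of (12) has value 12.

Zhang & Yeung (1998) proved that, for any four finitely valued random variables,

$$
I(1;2)+I(1;34)+3I(3;4\mid1)+I(3;4\mid2)-2I(3;4)\ge0.
$$

In terms of a set function $a$, the left side is

$$
Z(a)=3(a_{13}+a_{14}+a_{34})+a_{23}+a_{24}-a_1-2a_3-2a_4-a_{12}-4a_{134}-a_{234}.
$$

This functional vanishes on additive functions, so $Z(D)\le0$ on $\mathcal D_4$. For our example, $Z(d)=-Z(h)=1$.

Let $D$ be feasible in (12) and put $a=D-d$. Then $a$ is nonnegative and nondecreasing, so $a_1+2a_3\le3a_{13}$ and $2a_4\le3a_{14}$. Consequently

$$
1\le-Z(a)\le a_{12}+4a_{134}+a_{234}\le6\,a([4]).
$$

Hence $\gamma(h)\ge12+\tfrac16$. ∎
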